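\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Alg}{\textup{Alg}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\CVaR}{\textup{CVaR}}
\newcommand{\Rm}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classifying the Minimax Regret of Empirical CVaR and Other Trajectory Risk Criteria in Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-averse bandit algorithm can be judged by applying a risk criterion to the empirical law of the losses it suffers. Cassel, Mannor and Zeevi gave regret upper bounds for this problem, and left lower bounds and a taxonomy of criteria open. We determine the minimax regret for every criterion on bounded losses that is Lipschitz in Kolmogorov distance. With $K$ arms and $T$ rounds, a nonconstant criterion has regret $\Theta(\sqrt{KT})$ if its sublevel sets are convex under mixing, and $\Theta(K^{1/3}T^{2/3})$ otherwise. For CVaR at level $\alpha$, the regret is $\sqrt{KT}+\min\{\alpha T,K^{1/3}(T/(1-\alpha))^{2/3}\}$ up to universal constants. We also prove an instance-dependent lower bound. Our converse adapts a recent two-point Hellinger method for the CVaR of a mixture over models to a mixture over rounds.
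\end{abstract}

\section{Introduction}

Converse bounds identify the part of a learner's cost that no algorithm can avoid. For stochastic bandits evaluated by their average loss, this cost is well understood. With $K$ arms and $T$ rounds, the minimax regret has order $\sqrt{KT}$ \cite{auer,moss}, and the regret on a fixed instance is logarithmic with a known constant \cite{lai,bk}. These results use the linearity of the mean in the underlying law: alternating between two equally good arms costs nothing.

Risk criteria are usually not linear. In a sequence of treatments, for example, one may care about the average outcome of the worst-off patients. This is the Conditional Value-at-Risk (CVaR) of the empirical law of the losses. Sani et al.~\cite{sani} introduced a trajectory criterion of this kind for mean--variance. They obtained regret of order $T^{2/3}$ and raised the question of other risk measures. Vakili and Zhao~\cite{vakili} showed that $T^{2/3}$ is optimal for mean--variance. Cassel et al.~\cite{cassel,casselmor} developed a theory for general functionals of the empirical law, with CVaR as a main example, and proved instance-dependent upper bounds. Lower bounds and a fuller taxonomy of criteria are among the open problems of \cite{cassel}. To our knowledge, the minimax rate has not been determined even for CVaR.

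Our starting point is the method of Bongole et al.~\cite{source}, which builds on \cite{fano,chen}. They bound the CVaR of a mixture over two models by passing to hinge functions, which are linear in the law. They then combine a balanced-pair condition on the losses with a Hellinger comparison to a reference model. The empirical law of a bandit trajectory is also a mixture, taken over rounds. Its hinge representation shows that two arms with equal CVaR but different optimal thresholds are costly to mix. The balanced-pair condition therefore takes effect after a small fraction of the horizon, and only the samples in that fraction enter the Hellinger budget. We show that this mechanism gives the exact rate for CVaR, and that it is the only obstruction to $\sqrt{KT}$ regret among Lipschitz criteria.

Much of the literature on risk in bandits uses a different objective, which adds up the risk gaps of the chosen arms. Baudry et al.~\cite{baudry} obtain asymptotically optimal algorithms for this additive CVaR regret. Wang et al.~\cite{wang} show that its minimax order is $\sqrt{KT/(1-\alpha)}$ up to logarithms; see \cite{ychen} for recent progress in reinforcement learning. Kock et al.~\cite{kock} study additive regret for general Lipschitz functionals. Bongole et al.~\cite{ldp} bound the Bayesian CVaR of ordinary cumulative regret. None of these objectives charges the learner for mixing arms.

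For nonadditive objectives, Agrawal and Devanur~\cite{agrawal} and Berthet and Perchet~\cite{berthet} obtain square-root regret for convex functions of finite-dimensional averages. Tatl{\i} et al.~\cite{tatli} give algorithms for distortion criteria whose optimum is a mixture of arms. Our general upper bound follows the optimistic scheme of \cite{agrawal}, with horizon-dependent radii in the spirit of \cite{moss}. The resulting classification resembles that of finite partial monitoring \cite{bartok}, although here the feedback is fixed and the criterion varies.

\subsection{Contributions}

We answer the lower-bound and taxonomy questions for Lipschitz criteria on bounded losses.
\begin{itemize}
\item We prove a two-point Hellinger bound whose budget counts only the pulls made before a commitment threshold is crossed.
\item We show that the minimax regret of every Lipschitz criterion has order $0$, $\sqrt{KT}$ or $K^{1/3}T^{2/3}$. A convexity condition decides the case, and no logarithmic factor is lost.
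\item We determine the minimax regret of empirical CVaR up to universal constants, simultaneously in $K$, $T$ and $\alpha$.
\item We prove an instance-dependent lower bound for smooth criteria. For CVaR, the price of a pull is a difference of hinge expectations, which can be much larger than the CVaR gap.
\end{itemize}

\subsection{Notation}

Let $\mathcal P$ be the set of probability laws on $[0,1]$. The Kolmogorov distance is $\|P-Q\|:=\sup_x|P([0,x])-Q([0,x])|$. We write $D_{H^2}(P\|Q):=1-\int\sqrt{dP\,dQ}$ for squared Hellinger divergence and $D_{\rm KL}$ for Kullback--Leibler divergence. The point mass at $y$ is $\delta_y$, and $(x)_+:=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

For $\alpha\in[0,1)$, put $\tau:=1-\alpha$ and
\[
\Phi_P(z):=z+\frac1\tau\int(y-z)_+\,P(dy).
\]

\section{Problem setup}

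A model is a tuple $M=(P_1,\dots,P_K)\in\mathcal P^K$. The horizon $T$ is known, and $T\ge K\ge2$ throughout. In round $t$, a possibly randomized algorithm $\Alg$ selects an arm $A_t$ and observes a loss $Y_t\sim P_{A_t}$. Let $N_a$ be the total number of pulls of arm $a$. For a probability vector $w$, write $P_w:=\sum_aw_aP_a$, and set
\[
\widehat P:=\frac1T\sum_{t=1}^T\delta_{Y_t},
\qquad
\overline P:=\sum_{a=1}^K\frac{N_a}{T}P_a .
\]
We use the usual stack construction. The $n$th pull of arm $a$ returns $Y_{a,n}$, where all $Y_{a,n}\sim P_a$ and the algorithm's random seed are independent.

A \emph{Lipschitz criterion} is a map $\rho:\mathcal P\to\mathbb R$, Borel for the weak topology, such that for some $\Lambda>0$,
\[
|\rho(P)-\rho(Q)|\le\Lambda\|P-Q\|\qquad\text{for all }P,Q.
\]
It is \emph{quasiconvex} if, for all $P,Q$ and $s\in[0,1]$,
\[
\rho((1-s)P+sQ)\le\max\{\rho(P),\rho(Q)\},
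\]
and \emph{quasiconcave} if $-\rho$ is quasiconvex. Both notions refer to mixtures of laws, and not to averages of random variables.

As in \cite{cassel}, regret is measured against an oracle that knows the model and may adapt to the observed losses. With $J(M,\Alg):=\E[\rho(\widehat P)]$, define
\begin{align*}
\Reg(M,\Alg)&:=T\Big(J(M,\Alg)-\inf_{\Alg'}J(M,\Alg')\Big),\\
\Rm_\rho(K,T)&:=\inf_{\Alg}\sup_{M}\Reg(M,\Alg).
\end{align*}
The factor $T$ makes this the usual regret when $\rho$ is the mean. All our lower bounds also hold against the weaker benchmark of the best fixed arm.

\subsection{Previous results}

We use two standard representations of upper-tail CVaR \cite{ru}:
\begin{align}
\CVaR_\alpha(P)&=\min_{z\in[0,1]}\Phi_P(z)\label{eq:ru}\\
&=\int_0^1\min\{1,P((x,1])/\tau\}\,dx.\label{eq:dist}
\end{align}
By \eqref{eq:ru}, CVaR is concave in $P$. By \eqref{eq:dist}, it is Lipschitz with $\Lambda=1/\tau$.

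The next lemma is data processing followed by the Bernoulli inversion used in \cite{source}.

\begin{lemma}[Hellinger inversion {\cite[proof of Lemma~1]{source}}]
\label{lem:inv}
For probability measures $\Pb,\Pb'$ and any event $E$,
\[
\sqrt{\Pb'(E)}\ge\sqrt{\Pb(E)}-\sqrt{2D_{H^2}(\Pb\|\Pb')}.
\]
\end{lemma}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}]
\label{lem:dkw}
If $\widehat P_n$ is the empirical law of $n$ independent samples from $P$, then $\Pb(\|\widehat P_n-P\|>x)\le2e^{-2nx^2}$ for all $x>0$.
\end{lemma}

\section{Results}

We first state the lower-bound template and then the classification that it yields. Complete proofs appear in the Appendix.

Fix three laws $Q^0,Q^+,Q^-$. In the reference model $M_0$, arm $1$ has law $Q^0$ and every other arm has law $Q^+$. For $j\in\{2,\dots,K\}$, the model $M_j$ is obtained by changing the law of arm $j$ to $Q^-$. Write $\Pb_j$ for probability under $M_j$, and let
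\[
W:=1-N_1/T
\]
be the fraction of rounds spent away from arm $1$.

\begin{lemma}[Two-point Hellinger commitment bound]
\label{lem:template}
Let $w_0\in(0,1)$ satisfy
\[
w_0T\,D_{H^2}(Q^+\|Q^-)\le\frac{K-1}{64}.\tag{H}
\]
Then every algorithm satisfies
\[
\max\Big\{\Pb_0(W>w_0),\ \max_{j\ge2}\Pb_j(W\le w_0)\Big\}\ge\frac1{16}.
\]
\end{lemma}

\textit{Proof sketch:}
When $W\le w_0$, at least half of the arms $j\ge2$ are pulled at most $2w_0T/(K-1)$ times. Apply Lemma~\ref{lem:inv} to that many samples from one such arm. \qed

In each application, the excess risk has order $\eps$ under $M_0$ when $W>w_0$, and under $M_j$ when $W\le w_0$. This is the analogue of the balanced-pair condition of \cite{source}. The divergence in (H) has order $\eps^2$. Taking $w_0=1/2$ allows $\eps\asymp\sqrt{K/T}$. If mixing is costly, we can take $w_0\asymp\eps$, which allows $\eps\asymp(K/T)^{1/3}$.

\begin{theorem}[Classification of Lipschitz criteria]
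\label{thm:class}
Let $\rho$ be a Lipschitz criterion. Exactly one of the following cases holds.
\begin{enumerate}
\item[(i)] $\rho$ is constant, and $\Rm_\rho(K,T)=0$.
\item[(ii)] $\rho$ is nonconstant and quasiconvex, and
\[
c_\rho\sqrt{KT}\le\Rm_\rho(K,T)\le C\Lambda\sqrt{KT}.
\]
\item[(iii)] $\rho$ is not quasiconvex, and
\[
c_\rho K^{1/3}T^{2/3}\le\Rm_\rho(K,T)\le C\Lambda K^{1/3}T^{2/3}.
\]
\end{enumerate}
The upper bounds hold for all $T\ge K\ge2$. The lower bounds hold whenever $T\ge C_\rho K$. The constants $c_\rho,C_\rho>0$ depend only on $\rho$.
\end{theorem}

\textit{Proof sketch:}
An optimistic algorithm plays mixtures that are close to nearly optimal laws. Under quasiconvexity, the average of these laws is again nearly optimal. Otherwise, we stop early and commit to one of the mixtures.

For the converse in (iii), take a segment of laws along which $\rho$ rises and then falls. At almost every intermediate level, both crossings have nonzero slope. Place $Q^0$ at one crossing and $Q^\pm$ near the other, and apply Lemma~\ref{lem:template}. \qed

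The framework of \cite{cassel} centers on criteria for which no mixture improves on the best arm. In our sign convention, these are the quasiconcave criteria.

\begin{corollary}[Convex level sets]
\label{cor:level}
A quasiconcave Lipschitz criterion has regret $O(\sqrt{KT})$ if and only if each level set $\{P:\rho(P)=\ell\}$ is convex.
\end{corollary}

Convexity of level sets is the classical necessary condition for elicitability \cite{weber,gneiting}. Thus the property that prevents CVaR from being elicitable also rules out square-root regret.

We next consider a fixed instance. For quasiconcave $\rho$, call a sequence of algorithms \emph{consistent} if, in every model, each arm with $\rho(P_a)>\min_b\rho(P_b)$ satisfies $\E N_a=o(T^\eta)$ for all $\eta>0$.

\begin{theorem}[Instance-dependent lower bound]
\label{thm:inst}
Let $\rho$ be a quasiconcave Lipschitz criterion, and let $\rho(P_1)<\rho(P_a)$ for all $a\ge2$. Suppose there are a bounded Borel function $\phi$ and $\beta<\infty$ such that, for all $P\in\mathcal P$,
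\begin{equation}
\Big|\rho(P)-\rho(P_1)-\int\phi\,d(P-P_1)\Big|\le\beta\|P-P_1\|^2.
\label{eq:smooth}
\end{equation}
Suppose also that $h_a:=\int\phi\,d(P_a-P_1)>0$ for $a\ge2$, and put
\[
\mathcal K_a:=\inf\{D_{\rm KL}(P_a\|P'):\rho(P')<\rho(P_1)\}.
\]
Then every consistent sequence of algorithms satisfies
\[
\liminf_{T\to\infty}\frac{\Reg(M,\Alg)}{\log T}\ge\sum_{a\ge2}\frac{h_a}{\mathcal K_a}.
\]
If it also satisfies $\limsup_T\E N_a/\log T\le1/\mathcal K_a$ for all $a\ge2$, then the limit exists and equals the right side.
\end{theorem}

\textit{Proof sketch:}
Condition \eqref{eq:smooth} shows that the oracle gains only $O(1)$ over arm $1$, and that each pull of arm $a$ costs $h_a$ to first order. The change of measure of \cite{lai,bk} bounds the number of pulls. \qed

\section{Examples}

The constants in Theorem~\ref{thm:class} depend on the criterion. For CVaR we determine this dependence. We then place other common risk measures in the classification.

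\subsection{Empirical CVaR}

For $|\theta|\le1/16$, define two laws on $\{0,\frac12,1\}$ by
\begin{align*}
U_\theta(\{\tfrac12,1\})&=\tfrac34\tau,&U_\theta(\{1\})&=\tau(\tfrac12+2\theta),\\
V_\theta(\{\tfrac12,1\})&=1,&V_\theta(\{1\})&=\tau(\tfrac14+2\theta).
\end{align*}
Both have CVaR equal to $\frac58+\theta$, but at different thresholds:
\begin{align*}
\Phi_{U_\theta}(0)&=\tfrac58+\theta,&
\Phi_{U_\theta}(\tfrac12)&=\tfrac58+\theta+\tfrac18,\\
\Phi_{V_\theta}(\tfrac12)&=\tfrac58+\theta,&
\Phi_{V_\theta}(0)&=\tfrac58+\theta+\tfrac{\alpha}{2\tau}.
\end{align*}
Let $P$ be a mixture of such laws, with total weight $u$ on type $U$ and average parameter $\bar\theta$. The function $\Phi_P(z)$ is linear in $P$, and is linear in $z$ between the three support points. Also $\Phi_P(\frac12)\le1=\Phi_P(1)$. Hence \eqref{eq:ru} gives
\begin{equation}
\CVaR_\alpha(P)=\frac58+\bar\theta+\min\Big\{\frac u8,\ \frac{\alpha(1-u)}{2\tau}\Big\}.
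\label{eq:mix}
\end{equation}
The last term is the cost of mixing the two types.

\begin{theorem}[Empirical CVaR at every risk level]
\label{thm:cvar}
For $T\ge K\ge2$ and $\alpha\in[0,1)$, let
\[
\Psi:=\sqrt{KT}+\min\Big\{\alpha T,\ K^{1/3}\Big(\frac{T}{1-\alpha}\Big)^{2/3}\Big\}.
\]
There are universal constants $c,C>0$ such that
\[
c\,\Psi\le\Rm_{\CVaR_\alpha}(K,T)\le C\,\Psi.
\]
\end{theorem}

\textit{Proof sketch:}
One of the two slopes in \eqref{eq:mix} is at least $1/(10\tau)$. Assign that type to arms $2,\dots,K$, with parameters $\pm\eps$. Then $w_0$ is $O(\tau\eps)$ and the divergence is $O(\tau\eps^2)$, so (H) permits $\eps^3\asymp K/(\tau^2T)$. For the upper bound, either minimize the mean, or select an arm by repeated halving and commit to it. \qed

\begin{corollary}[Hinge gaps]
\label{cor:hinge}
Let $\alpha\in(0,1)$, and let arm $1$ be the unique arm of least CVaR. Suppose that $P_1$ has a density bounded away from zero near its $\alpha$-quantile $q\in(0,1)$. Then Theorem~\ref{thm:inst} applies with
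\[
h_a=\frac1\tau\int(y-q)_+\,(P_a-P_1)(dy).
\]
\end{corollary}

Algorithms with asymptotically optimal pull counts for CVaR are studied in \cite{baudry}.

\subsection{Other risk measures}

\begin{corollary}[Spectral, mean--variance and shortfall risk]
\label{cor:ex}
The following criteria are Lipschitz.
\begin{enumerate}
\item[(a)] Let $\rho(P)=\int_0^1g(P((x,1]))\,dx$, where $g$ is Lipschitz, nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. Unless $g$ is the identity, the minimax regret is $\Theta(K^{1/3}T^{2/3})$.
\item[(b)] If $\rho$ is the mean plus $\gamma>0$ times the variance, the minimax regret is $\Theta(K^{1/3}T^{2/3})$.
\item[(c)] Let $\rho(P)$ be the root $z$ of $\int\psi(y-z)P(dy)=0$. Here $\psi(0)=0$, and the slopes of $\psi$ on $[-1,1]$ lie between two positive constants. The minimax regret is $\Theta(\sqrt{KT})$. This case includes expectiles and entropic risk.
\end{enumerate}
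\end{corollary}

The power of $T$ in (b) is due to \cite{sani,vakili}.

\begin{remark}[Comparison with additive regret]
For $\alpha\ge1/2$, Theorem~\ref{thm:cvar} shows that the minimax regret is $o(T)$ exactly when $T(1-\alpha)^2/K\to\infty$. For additive CVaR regret, the corresponding horizon is $K/(1-\alpha)$ up to logarithms \cite{wang}. The extra factor has a simple cause. Comparing the arms takes about $K/(1-\alpha)$ pulls, and these pulls must be few relative to the $(1-\alpha)T$ rounds that form the tail.
\end{remark}

\section{Conclusion and Future Work}

We classified the minimax regret of all Lipschitz criteria of the empirical loss law, and found its dependence on the risk level for CVaR. In both results, slow rates arise when mixing two equally good arms is costly. Several questions remain. Our general algorithm solves an optimization problem over laws, and we make no claim about its computational cost. Non-Lipschitz criteria and unbounded losses may have other rates. We also do not construct an algorithm that attains the constant in Theorem~\ref{thm:inst} for every smooth criterion.

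\appendix[Proofs]

Let $\widehat P_{a,n}$ be the empirical law of $Y_{a,1},\dots,Y_{a,n}$, and put $e_{a,n}:=\|\widehat P_{a,n}-P_a\|$. We begin with four auxiliary lemmas.

\begin{lemma}[Errors along one stack]
\label{lem:stack}
Let $\eps>0$ and $r(n):=\eps^{-1/2}n^{-3/4}$. For every arm $a$,
\begin{align}
\E\Big[\sup_{n\ge1}n^2(e_{a,n}-\eps)_+^2\Big]&\le C/\eps^2,\label{eq:s1}\\
\E\sum_{n\ge1}(e_{a,n}-\eps)_+&\le C/\eps,\label{eq:s2}\\
\E\sup_{n\ge1}(e_{a,n}-r(n))_+&\le C\eps.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $a$. The process $ne_n$ is a submartingale, being a countable supremum of absolute values of martingales. Lemma~\ref{lem:dkw} gives
\[
\E\exp(me_m^2)\le1+\int_1^\infty2u^{-2}du=3.
\]
By Doob's inequality,
\begin{equation}
\Pb\Big(\max_{n\le m}ne_n\ge x\Big)\le3\exp(-x^2/m).\label{eq:doob}
\end{equation}
We apply this on the blocks $2^k\le n<2^{k+1}$, $k\ge0$. We also use that $\sum_ku_k\exp(-u_k/2)\le C$ for every positive geometric sequence with ratio $2$ or $2^{-1/2}$.

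By \eqref{eq:doob}, the probability that $n(e_n-\eps)>x$ somewhere in block $k$ is at most
\[
3\exp(-2^{-k-1}x^2-2^{k-1}\eps^2).
\]
Integrating against $2x\,dx$ and summing over $k$ gives $6\sum_k2^k\exp(-2^{k-1}\eps^2)\le C/\eps^2$. This proves \eqref{eq:s1}.

Lemma~\ref{lem:dkw} gives $\E(e_n-\eps)_+\le Cn^{-1/2}\exp(-2n\eps^2)$. Summing over $n$ proves \eqref{eq:s2}.

Finally, if $e_n>r(n)+x$ in block $k$, then $ne_n>2^kx+\eps^{-1/2}2^{k/4}$. The probability of this is at most
\[
3\exp\big(-2^{k-1}x^2-2^{-k/2}/(2\eps)\big).
\]
Its integral in $x$ is at most $C\eps u_k\exp(-u_k/2)$, where $u_k=2^{-k/2}/\eps$. Summing proves \eqref{eq:s3}.
\end{proof}

\begin{lemma}[Adaptive sampling error]
\label{lem:samp}
Every algorithm satisfies
\begin{equation}
\E\|\widehat P-\overline P\|^2\le CK/T.\label{eq:samp1}
\end{equation}
If $w_t$ is the conditional law of $A_t$ given the past, including the algorithm's earlier random choices, then
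\begin{equation}
\E\Big\|\widehat P-\frac1T\sum_{t=1}^TP_{w_t}\Big\|\le C\sqrt{K/T}.\label{eq:samp2}
\end{equation}
\end{lemma}

\begin{proof}
With $\eps=\sqrt{K/T}$,
\[
T\|\widehat P-\overline P\|\le T\eps+\sum_a\sup_nn(e_{a,n}-\eps)_+.
\]
Minkowski's inequality and \eqref{eq:s1} give \eqref{eq:samp1}.

Orthogonality of martingale increments gives $\E(N_a-\sum_tw_{t,a})^2\le\E N_a$. Hence
\[
\sum_a\E\Big|N_a-\sum_tw_{t,a}\Big|\le\sqrt{KT}.
\]
Together with \eqref{eq:samp1}, this proves \eqref{eq:samp2}.
\end{proof}

For CVaR we need a sharper bound. For independent samples, an estimate of the same order appears in \cite{levy}.

\begin{lemma}[Adaptive sampling error for CVaR]
\label{lem:cvarsamp}
For any number of arms, any horizon $T\ge1$ and any algorithm,
\[
\E\big|\CVaR_\alpha(\widehat P)-\CVaR_\alpha(\overline P)\big|\le\frac{2}{\sqrt{\tau T}}.
\]
\end{lemma}

\begin{proof}
Put $b=\tau T$. The claim is trivial if $b<1$, so assume $b\ge1$. Fix $x\in[0,1]$, and let
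\[
S_t=\sum_{s\le t}\one\{Y_s>x\},\qquad B_t=\sum_{s\le t}P_{A_s}((x,1]).
\]
Let $\sigma$ be the first time at which $\min\{S_t,B_t\}\ge b$, or $T$ if there is no such time. Both processes are nondecreasing, so
\[
|\min\{S_T,b\}-\min\{B_T,b\}|\le|S_\sigma-B_\sigma|.
\]
The process $S_t-B_t$ is a martingale with predictable variation at most $B_t$. Also $B_\sigma\le b+1+|S_\sigma-B_\sigma|$. Thus $v:=\E(S_\sigma-B_\sigma)^2$ satisfies $v\le b+1+\sqrt v$, and
\[
\sqrt v\le\tfrac12+\sqrt{b+5/4}\le2\sqrt b.
\]
Divide by $b$, integrate over $x$, and use \eqref{eq:dist}.
\end{proof}

We now describe the general algorithm. Let $\mathcal W$ be the finite set of probability vectors $w$ with $Tw\in\mathbb Z^K$. Let $w^\star$ minimize $\rho(P_w)$ over $\mathcal W$, and call the minimum $\rho^\star$. Since $(N_a/T)_a\in\mathcal W$, \eqref{eq:samp1} gives
\begin{equation}
\inf_{\Alg'}J(M,\Alg')\ge\rho^\star-C\Lambda\sqrt{K/T}.\label{eq:oracle}
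\end{equation}

Fix an integer $H\in[K,T]$. Put $\eps=\sqrt{K/H}$, and let $r$ be as in Lemma~\ref{lem:stack}. In the first $K$ rounds, pull each arm once, and let $w_t$ be the corresponding unit vector. In a round $K<t\le H$, let $n_a$ be the current pull counts. Choose $w_t\in\mathcal W$ to minimize
\[
I_t(w):=\inf\Big\{\rho(R):\Big\|R-\sum_aw_a\widehat P_{a,n_a}\Big\|\le\sum_aw_ar(n_a)\Big\},
\]
where $R$ ranges over $\mathcal P$, and draw $A_t\sim w_t$. These infima are lower semianalytic functions of the data, so the rule is universally measurable \cite[Ch.~7]{bs}.

\begin{lemma}[Optimistic sampling]
\label{lem:opt}
For this procedure there are nonnegative random variables $B,d_1,\dots,d_H$ with
\[
\E B\le C\eps,\qquad\E\sum_{t\le H}d_t\le CH\eps,
\]
and with the following property. On each sample path there are laws $R_1,\dots,R_H$ such that
\[
\rho(R_t)\le\rho^\star+\Lambda B,\qquad\|R_t-P_{w_t}\|\le d_t.
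\]
\end{lemma}

\begin{proof}
Set
\[
D=\sum_aw_a^\star\sup_n(e_{a,n}-r(n))_+,\qquad B=D+\eps.
\]
The vector $w^\star$ is deterministic, so \eqref{eq:s3} gives $\E B\le C\eps$. For $t\le K$, take $R_t=P_{w^\star}$ and $d_t=1$.

Let $t>K$. The distance from $P_{w^\star}$ to the center of the ball defining $I_t(w^\star)$ exceeds its radius by at most $D$. Moving toward the center gives a law in the ball within distance $D$ of $P_{w^\star}$. Hence
\[
I_t(w_t)\le I_t(w^\star)\le\rho^\star+\Lambda D.
\]
Choose $R_t$ in the ball for $w_t$ with $\rho(R_t)\le I_t(w_t)+\Lambda\eps$. The distance bound then holds with
\[
d_t=\sum_aw_{t,a}\big(r(n_a)+e_{a,n_a}\big).
\]
This is the conditional mean of $r(n_a)+e_{a,n_a}$ at $a=A_t$. Each pair $(a,n_a)$ is selected at most once. Moreover, $\sum_{n\le N}r(n)\le4\eps^{-1/2}N^{1/4}$. Jensen's inequality and \eqref{eq:s2} therefore give
\[
\E\sum_{t\le H}d_t\le K+4\eps^{-1/2}K(H/K)^{1/4}+H\eps+CK/\eps.
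\]
Each term is at most $CH\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:template}}]
Let $E=\{W\le w_0\}$. If $\Pb_0(E)\le1/2$, the claim holds. Otherwise, put
\[
m=\Big\lfloor\frac{2w_0T}{K-1}\Big\rfloor,\qquad E_j=E\cap\{N_j\le m\}.
\]
On $E$ we have $\sum_{j\ge2}N_j\le w_0T$, so at least half of the events $E_j$ occur. Thus $\Pb_0(E_j)\ge1/4$ for some $j\ge2$.

The event $E_j$ fails as soon as arm $j$ is requested for the $(m+1)$st time. It is therefore determined by the first $m$ entries of stack $j$, the other stacks and the seed. The laws of these variables under $M_0$ and $M_j$ have squared Hellinger divergence
\[
1-\big(1-D_{H^2}(Q^+\|Q^-)\big)^m\le mD_{H^2}(Q^+\|Q^-)\le\frac1{32},
\]
by (H). Lemma~\ref{lem:inv} gives $\sqrt{\Pb_j(E_j)}\ge\frac12-\frac14$. Hence $\Pb_j(E)\ge1/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:class}}]
Case (i) is immediate.

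\medskip\noindent
\textit{Step 1: Upper bound in (ii).}
Run optimistic sampling with $H=T$. By quasiconvexity, the law $\overline R=T^{-1}\sum_tR_t$ satisfies $\rho(\overline R)\le\rho^\star+\Lambda B$. Thus, on each sample path,
\[
\frac{\rho(\widehat P)-\rho^\star}{\Lambda}\le B+\frac1T\sum_td_t+\Big\|\widehat P-\frac1T\sum_tP_{w_t}\Big\|.
\]
By Lemmas~\ref{lem:samp} and~\ref{lem:opt}, the right side has mean at most $C\sqrt{K/T}$. Combine this with \eqref{eq:oracle}.

\medskip\noindent
\textit{Step 2: Upper bound in (iii).}
Run optimistic sampling with $H=\lceil K^{1/3}T^{2/3}\rceil$. Choose $\widehat w$ uniformly from $w_1,\dots,w_H$, and draw all remaining arms from $\widehat w$. Since $\rho(P_{w_t})\le\rho^\star+\Lambda(B+d_t)$ for $t\le H$,
\[
\E\rho(P_{\widehat w})\le\rho^\star+C\Lambda\sqrt{K/H}.
\]
By \eqref{eq:samp2},
\[
\E\|\widehat P-P_{\widehat w}\|\le H/T+C\sqrt{K/T}.
\]
With \eqref{eq:oracle}, the regret is at most
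\[
C\Lambda\big(T\sqrt{K/H}+H+\sqrt{KT}\big)\le C\Lambda K^{1/3}T^{2/3}.
\]

In the remaining steps, constants may depend on $\rho$. All $o(\cdot)$ terms refer to $K/T\to0$ and are uniform in $K$ and in the algorithm.

\medskip\noindent
\textit{Step 3: Lower bound in (ii).}
Quantile discretization shows that finitely supported laws are dense in Kolmogorov distance. Hence $\rho$ is nonconstant on the simplex of laws supported on some finite set. Write $|\cdot|$ for the Euclidean norm on this simplex.

By Rademacher's theorem, $\rho$ has a nonzero derivative $G$ at some point $Q^0$ of the relative interior. Choose a tangent vector $v$ with $G(v)=1$, and set $Q^\pm=Q^0\pm\eps v$. For small $\eps$, these are laws with $D_{H^2}(Q^+\|Q^-)\le C\eps^2$. Thus (H) holds with $w_0=1/2$ and $\eps=c\sqrt{K/T}$, for a small fixed $c$.

For every $\eta>0$ there is $C_\eta$ such that, throughout the simplex,
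\begin{multline*}
|\rho(P)-\rho(Q^0)-G(P-Q^0)|\\
\le\eta|P-Q^0|+C_\eta|P-Q^0|^2.
\end{multline*}
The vector $\widehat P-\overline P$ is an average of martingale differences. It has mean zero, and $\E|\widehat P-\overline P|^2\le1/T$. Therefore $\E|\widehat P-Q^0|^2\le C\eps^2$ in each of the models $M_0,M_2,\dots,M_K$. It follows that every algorithm satisfies
\[
J(M,\Alg)=\rho(Q^0)+\E\,G(\overline P-Q^0)+o(\eps)
\]
in these models.

Under $M_0$, comparison with arm $1$ gives $\Reg/T\ge\eps\E W-o(\eps)$. Under $M_j$, comparison with arm $j$ gives $\Reg/T\ge\eps\E(1-W)-o(\eps)$. By Lemma~\ref{lem:template}, some model has regret at least $T(\eps/32-o(\eps))$.

\medskip\noindent
\textit{Step 4: A pair with a linear cost of mixing.}
Suppose $\rho$ is not quasiconvex. Then there are a segment $P^s=(1-s)P^0+sP^1$ and a point $\bar s$ such that $f(s):=\rho(P^s)$ satisfies
\[
f(\bar s)>\max\{f(0),f(1)\}.
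\]
The function $f$ is Lipschitz, so the image of a measurable set $S$ has measure at most $\int_S|f'|$. The points where $f'$ vanishes or does not exist therefore have a null image. Choose a level $\ell$ outside that image, strictly between $\max\{f(0),f(1)\}$ and $f(\bar s)$.

Let $(s_1,s_2)$ be the component of $\{f>\ell\}$ that contains $\bar s$. Then $0<s_1<s_2<1$, $f(s_1)=f(s_2)=\ell$, and $f'(s_1)>0>f'(s_2)$. By compactness, there is $\kappa>0$ such that
\begin{equation}
f(s)-\ell\ge\kappa\min\{s-s_1,s_2-s\}\quad\text{on }[s_1,s_2].\label{eq:tent}
\end{equation}
In particular, $|f'(s_2)|\ge\kappa$.

\medskip\noindent
\textit{Step 5: Lower bound in (iii).}
Take
\[
Q^0=P^{s_1},\qquad Q^\pm=P^{s_2\mp\eps},\qquad w_0=\frac{2\eps}{s_2-s_1}.
\]
The laws $Q^\pm$ are the images of $\textup{Bern}(s_2\mp\eps)$ under a common kernel. Hence $D_{H^2}(Q^+\|Q^-)\le C\eps^2$ for small $\eps$, and (H) holds with $\eps=c(K/T)^{1/3}$.

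Under $M_0$, we have $\overline P=P^s$ with $s=s_1+W(s_2-s_1-\eps)$. For small $\eps$, \eqref{eq:tent} gives
\[
\rho(\overline P)-\rho(Q^0)\ge\kappa\eps\,\one\{W>w_0\}.
\]
Under $M_j$, we have $\overline P=P^s$ with $s\in[s_1,s_2+\eps]$. Differentiability at $s_2$ gives
\begin{align*}
f(s_2+\eps)&=\ell-|f'(s_2)|\eps+o(\eps),\\
\min_{[s_1,s_2+\eps]}f&\ge\ell-|f'(s_2)|\eps-o(\eps).
\end{align*}
If $W\le w_0$, then $s\le s_1+w_0\le s_2$ for small $\eps$, so $f(s)\ge\ell$. Thus
\[
\rho(\overline P)-\rho(Q^-)\ge\kappa\eps\,\one\{W\le w_0\}-o(\eps).
\]
By \eqref{eq:samp1}, replacing $\overline P$ by $\widehat P$ changes the expected risk of any algorithm by at most $C\sqrt{K/T}=o(\eps)$. This includes the algorithms that always pull arm $1$ or arm $j$. Lemma~\ref{lem:template} now shows that some model has regret at least $T(\kappa\eps/16-o(\eps))$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:level}}]
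A criterion that is both quasiconvex and quasiconcave has convex level sets. If $\rho$ is not quasiconvex, the laws $P^{s_1},P^{s_2}$ of Step~4 lie in one level set, and their proper mixtures do not. Apply Theorem~\ref{thm:class}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:inst}}]
Constants in this proof may depend on $M$ and $\rho$, but not on $T$ or the algorithm. Pinsker's inequality and the Lipschitz condition give $\mathcal K_a>0$. We read $1/\infty$ as $0$.

\medskip\noindent
\textit{Step 1: Expansion of the regret.}
Put $n=T-N_1$, $G=T\|\widehat P-\overline P\|$, and
\begin{align*}
Z&=\sum_t\Big(\phi(Y_t)-\int\phi\,dP_{A_t}\Big),\\
X&=T\big(\rho(\widehat P)-\rho(P_1)\big)-Z.
\end{align*}
Then $\E Z=0$ and, by \eqref{eq:samp1}, $\E[Z^2+G^2]\le CT$. Since $T\|\widehat P-P_1\|\le n+G$, \eqref{eq:smooth} gives
\begin{equation}
\Big|X-\sum_{a\ge2}h_aN_a\Big|\le\frac{2\beta(n^2+G^2)}{T}.\label{eq:exp}
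\end{equation}

Let $R$ be any mixture of $P_2,\dots,P_K$. Quasiconcavity gives $\rho(R)>\rho(P_1)$. By \eqref{eq:smooth} and $h_a>0$, we also have $\rho((1-s)P_1+sR)>\rho(P_1)$ for small $s>0$. Quasiconcavity extends this to all $s\in(0,1]$.

By compactness, for each $\eta\in(0,1)$ there is $c_\eta>0$ such that $\rho(\overline P)\ge\rho(P_1)+c_\eta$ whenever $n>\eta T$. On that event,
\[
X\ge c_\eta T-\Lambda G-|Z|\ge-\frac{(\Lambda G+|Z|)^2}{4c_\eta T}.
\]
Using \eqref{eq:exp} on the complementary event, we obtain
\begin{equation}
\E X\ge(1-C\eta)\,\E\Big[\one\{n\le\eta T\}\sum_{a\ge2}h_aN_a\Big]-C_\eta.\label{eq:exp2}
\end{equation}
Taking $\eta$ small shows that $\E X\ge-C$ for every algorithm. By \eqref{eq:exp}, always pulling arm $1$ gives $\E X\le C$. Hence $\Reg(M,\Alg)=\E X+O(1)$.

\medskip\noindent
\textit{Step 2: Number of pulls.}
This step is the argument of \cite{lai,bk}. Fix $a\ge2$ and a law $P'$ with $\rho(P')<\rho(P_1)$ and $d:=D_{\rm KL}(P_a\|P')<\infty$. Let $\Pb'$ refer to the model in which $P'$ replaces $P_a$. Put $m=\lfloor(1-\eta)\log T/d\rfloor$, and let $L_m$ be the log-likelihood ratio of the first $m$ entries of stack $a$. Then
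\begin{align*}
\Pb(N_a\le m)\le{}&\Pb\big(L_m>(1-\eta/2)\log T\big)\\
&+T^{1-\eta/2}\,\Pb'(N_a\le m).
\end{align*}
The first term vanishes by the law of large numbers. The second vanishes by consistency and Markov's inequality. Hence $(1/\mathcal K_a-N_a/\log T)_+\to0$ in probability.

Consistency also gives $n/T\to0$ in probability. The lower bound follows from \eqref{eq:exp2} by letting $T\to\infty$ and then $\eta\to0$.

\medskip\noindent
\textit{Step 3: Equality.}
Under the additional assumption, Step~2 implies $N_a/\log T\to1/\mathcal K_a$ in $L^1$. Thus $n/\log T$ is uniformly integrable, and $\E n^2/(T\log T)\to0$. Now apply \eqref{eq:exp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cvar}}]
Write $\rho=\CVaR_\alpha$, $\Rm=\Rm_\rho(K,T)$ and $\Xi=K^{1/3}(T/\tau)^{2/3}$.

\medskip\noindent
\textit{Step 1: Balanced-pair condition.}
Let $\kappa_+$ and $\kappa_-$ be the larger and the smaller of $1/8$ and $\alpha/(2\tau)$. Since $\alpha+\tau=1$,
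\[
\kappa_+\ge\frac1{10\tau},\qquad\kappa_-\ge\frac\alpha8.
\]
Assume $\alpha>0$, and set
\[
\eps=\frac1{28}\min\Big\{\alpha,\frac\Xi T\Big\},\qquad w_0=\frac{\eps}{2\kappa_+}.
\]
Then $\eps\le\kappa_-$ and $w_0\le\min\{1/2,5\tau\eps\}$.

If $\kappa_+=1/8$, take $Q^0=V_0$ and $Q^\pm=U_{\pm\eps}$. Otherwise, take $Q^0=U_0$ and $Q^\pm=V_{\pm\eps}$. Under $M_0$, \eqref{eq:mix} gives
\begin{align*}
\rho(\overline P)-\rho(Q^0)&=\eps W+\min\{\kappa_+W,\kappa_-(1-W)\}\\
&\ge\min\{\kappa_+W,\eps\}\ge\frac\eps2\one\{W>w_0\}.
\end{align*}
Under $M_j$, the average parameter is at least $-\eps W$, so
\[
\rho(\overline P)-\rho(Q^-)\ge\eps(1-W)\ge\frac\eps2\one\{W\le w_0\}.
\]

\medskip\noindent
\textit{Step 2: Hellinger budget.}
The laws $Q^\pm$ differ only at $\frac12$ and $1$. At each of these points, their masses differ by $4\tau\eps$ and are at least $\tau/8$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(4\min\{x,y\})$, we get
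\[
D_{H^2}(Q^+\|Q^-)\le32\tau\eps^2.
\]
The left side of (H) is therefore at most
\[
160\tau^2\eps^3T\le\frac{160K}{28^3}\le\frac{K}{128}\le\frac{K-1}{64}.
\]
Apply Lemma~\ref{lem:template}, and use Lemma~\ref{lem:cvarsamp} for both the algorithm and the best fixed arm. This gives
\begin{equation}
\Rm\ge\frac{\min\{\alpha T,\Xi\}}{896}-4\sqrt{T/\tau}.\label{eq:lb1}
\end{equation}
The inequality is trivial for $\alpha=0$.

\medskip\noindent
\textit{Step 3: The square-root term.}
We claim that
\begin{equation}
\Rm\ge c\min\{T,\sqrt{KT/\tau}\}.\label{eq:lb2}
\end{equation}
Put $b=\tau T$. If $b<1$, then $\rho(\widehat P)=\max_tY_t$. Give one arm the law $\delta_0$ and the others the law $\delta_1$. For some choice of that arm, the first pull misses it with probability at least $1/2$. Hence $\Rm\ge T/2$.

Now let $b\ge1$, and set
\[
p=\frac{\tau}{128},\qquad\gamma=\frac p2\min\{1,\sqrt{K/b}\}.
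\]
Take $Q^0=\textup{Bern}(p)$, $Q^\pm=\textup{Bern}(p\pm\gamma)$ and $w_0=1/2$. Then $D_{H^2}(Q^+\|Q^-)\le2\gamma^2/p\le K/(256T)$, so (H) holds.

Write $p_a$ for the means of the arms and $p_*=\min_ap_a$. By Lemma~\ref{lem:template}, in one of the models,
\begin{equation}
\Pb\Big(\sum_t(p_{A_t}-p_*)\ge\frac{\gamma T}2\Big)\ge\frac1{16}.\label{eq:bern}
\end{equation}
Realize this model with independent uniform variables $\xi_t$, by setting $Y_t=\one\{\xi_t\le p_{A_t}\}$. Define
\begin{gather*}
Y_t^*=\one\{\xi_t\le p_*\},\qquad S=\sum_t\one\{\xi_t\le2p\},\\
Z_t=\sum_{s<t}Y_s+\sum_{s>t}Y_s^*\le S,\qquad F(x)=\min\{x,b\}.
\end{gather*}
By \eqref{eq:dist}, $\rho(\widehat P)=F(\sum_tY_t)/b$. The variables $Y_t^*$ have the law of the losses of the best fixed arm.

Replace $Y_t^*$ by $Y_t$ one round at a time. Since $\xi_t$ is independent of $(A_t,Z_t)$,
\begin{align*}
\tau\,\Reg&\ge\sum_t\E\big[(p_{A_t}-p_*)(F(Z_t+1)-F(Z_t))\big]\\
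&\ge\E\Big[\one\{S\le b-1\}\sum_t(p_{A_t}-p_*)\Big].
\end{align*}
As $S$ is an integer, $S>b-1$ implies $S\ge\lfloor b\rfloor\ge b/2$. Since $\E S=b/64$, this event has probability at most $1/32$. With \eqref{eq:bern}, we obtain $\tau\,\Reg\ge\gamma T/64$. This proves \eqref{eq:lb2}.

\medskip\noindent
\textit{Step 4: Combining the lower bounds.}
If $\sqrt{KT/\tau}\ge T$, then \eqref{eq:lb2} gives $\Rm\ge cT\ge c\Psi/2$. Otherwise, \eqref{eq:lb2} bounds both $\sqrt{KT}$ and $\sqrt{T/\tau}$ by $C\Rm$. Then \eqref{eq:lb1} gives $\min\{\alpha T,\Xi\}\le C\Rm$. In both cases, $\Rm\ge c\Psi$.

\medskip\noindent
\textit{Step 5: Upper bound through the mean.}
By \eqref{eq:dist},
\[
0\le\rho(P)-\int y\,P(dy)\le\alpha.
\]
Applying Theorem~\ref{thm:class}(ii) to the mean, for which $\Lambda=1$, gives
\begin{equation}
\Rm\le C\sqrt{KT}+\alpha T.\label{eq:ub1}
\end{equation}

\medskip\noindent
\textit{Step 6: Upper bound through commitment.}
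We show that $\Rm\le C\Xi$. Since $\Rm\le T$, we may assume $\Xi\le T/32$. Then $K\le\tau^2T$, which implies $\tau\Xi/K\ge1$. Put $n=\lceil\tau\Xi/K\rceil$.

We use median elimination \cite{evendar}, starting from the set $S_0$ of all arms. While $|S_k|\ge2$, take $n_k=\lceil n(3/2)^k\rceil$ fresh samples from each arm in $S_k$. Let $S_{k+1}$ consist of the $\lceil|S_k|/2\rceil$ arms of least empirical CVaR. When one arm $\widehat a$ remains, pull it until the end.

In every active stage, $|S_k|\le2K/2^k$ and $n_k\le2n(3/2)^k$. The number $H$ of exploratory pulls therefore satisfies
\[
H\le16Kn\le32\tau\Xi\le T.
\]

Let $\zeta_a$ be the absolute estimation error of arm $a$ in stage $k$. By Lemma~\ref{lem:cvarsamp} with one arm, its conditional mean is at most $2/\sqrt{\tau n_k}$. Let $a_k$ be a best arm in $S_k$. If $a_k$ is removed, every retained arm $a$ satisfies $\rho(P_a)\le\rho(P_{a_k})+\zeta_{a_k}+\zeta_a$. Averaging over the retained arms gives
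\[
\min_{a\in S_{k+1}}\rho(P_a)-\rho(P_{a_k})\le\zeta_{a_k}+\frac2{|S_k|}\sum_{a\in S_k}\zeta_a.
\]
This inequality also holds if $a_k$ is retained. Taking expectations and summing over $k$ yields
\[
\E\rho(P_{\widehat a})-\min_a\rho(P_a)\le\sum_k\frac6{\sqrt{\tau n_k}}\le\frac C{\sqrt{\tau n}}\le\frac{C\Xi}T.\]

The Lipschitz bound gives $\rho(\overline P)\le\rho(P_{\widehat a})+H/(\tau T)$. By concavity, every algorithm, including any oracle, satisfies $\rho(\overline P)\ge\min_a\rho(P_a)$. Two applications of Lemma~\ref{lem:cvarsamp} now give
\[
\Reg(M,\Alg)\le C\Xi+H/\tau+4\sqrt{T/\tau}\le C\Xi.
\]
Taking the better of this bound and \eqref{eq:ub1} proves $\Rm\le C\Psi$.
\end{proof}

\end{document}
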